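\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Span}{\operatorname{span}}

\begin{document}
\title{\bf Jointly Gaussian Skorokhod representations in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the separable Banach spaces in which every weakly convergent sequence of Gaussian probabilities is realized by a jointly Gaussian, a.s.\ convergent sequence of r.v.'s. Cotype 2 is sufficient, weak cotype 2 is necessary but not sufficient, and $L^p([0,1])$, $1\le p<\infty$, qualifies if and only if $p\le2$. In $C([0,1])$ there are Gaussian approximations of Brownian motion all of whose jointly Gaussian realizations are a.s.\ unbounded. The main tool is a two-sided, dimension free estimate for the best simultaneous Gaussian coupling of the Gaussian probabilities dominated by a given one.
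\end{abstract}

\section{Introduction}
Let $E$ be a real separable Banach space and let $(\mu_n)_n$ be Gaussian probabilities on $E$ converging weakly to $\mu$. Skorokhod's theorem provides r.v.'s $X_n\sim\mu_n$ and $X\sim\mu$ such that $X_n\to X$ a.s. We ask whether these r.v.'s can be chosen to be {\it jointly} Gaussian.

A {\it Gaussian coupling} of a family $(\mu_i)_i$ is a family of r.v.'s $X_i\sim\mu_i$ such that all the real r.v.'s $\langle\theta,X_i\rangle$, $\theta\in E'$, are jointly Gaussian. A {\it Gaussian Skorokhod representation} of $\mu_n\to\mu$ is a Gaussian coupling $X,X_1,X_2,\dots$ of $\mu,\mu_1,\mu_2,\dots$ with $X_n\to X$ a.s. When it exists, the $\mu_n$ are the marginals of one Gaussian probability on the Banach space of convergent $E$-valued sequences. The classical results on a single Gaussian probability, such as Fernique's theorem and the Large Deviation Principle, then apply to the whole sequence at once.

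The question comes from Baldi \cite{baldi} (see also \cite{chevet}), where it is proved that, if Gaussian r.v.'s $X_n$ converge in law to $X$, then $g_n^{-1/2}X_n$ and $g_n^{-1/2}X$ have the same Large Deviations at every speed $g_n\to\infty$. The second proof given there (\S4) takes a Skorokhod representation and then handles $X_n-X$ as a Gaussian r.v. It therefore calls for a Gaussian Skorokhod representation. We shall see that there may be none, even when $X$ is a Brownian motion. The theorem of \cite{baldi} is not affected, and Corollary \ref{L2} below supplies what its second proof needs.

In order to state the answer we need some definitions. Throughout, $\xi=(\xi_k)_{k\ge1}$ is a sequence of i.i.d.\ $N(0,1)$ r.v.'s and $B'$ is the unit ball of $E'$. For a real sequence $a$ let
$$
|a|_*=\sup_{m\ge1}\Bigl(\frac1m\sum_{k\le m}a_k^2\Bigr)^{1/2},
$$
so that $|\xi|_*<\infty$ a.s. A {\it Ces\`aro expansion} of a centered Gaussian probability $\mu$ is a series $\sum_k\xi_kx_k$ with law $\mu$ such that $\sum_ka_kx_k$ converges in $E$ for {\it every} $a$ with $|a|_*<\infty$.

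A sequence $\cF=(F_j)_{j\ge0}$ of linear subspaces of a Hilbert space is {\it admissible} if $\dim F_j<2^j$ for every $j$. For a vector $h$ and a bounded set $T$ let
\begin{equation}\label{lambda}
\|h\|_\cF=\sum_{j\ge0}2^{j/2}d(h,F_j),\qquad \lambda(T)=\inf_\cF\,\sup_{t\in T}\|t\|_\cF\in[0,\infty].
\end{equation}
This is Talagrand's functional $\gamma_2$ with subspaces in place of finite sets. If $\mu$ is a centered Gaussian probability, $T_\mu$ denotes the image of $B'$ in $L^2(\mu)$ and
$$
\lambda(\mu)=\lambda(T_\mu),\qquad \ell(\mu)=\Bigl(\int_E\|x\|^2\,d\mu(x)\Bigr)^{1/2}.
$$

\begin{theorem}\label{spaces}
For a separable Banach space $E$ the following are equivalent.
\begin{itemize}
\item[a)] Every weakly convergent sequence of Gaussian probabilities on $E$ has a Gaussian Skorokhod representation.
\item[b)] Every centered Gaussian probability on $E$ has a Ces\`aro expansion.
\item[c)] There exists $C$ such that $\lambda(\mu)\le C\ell(\mu)$ for every centered Gaussian probability $\mu$ on $E$.
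\end{itemize}
If they fail, every Gaussian probability on $E$ is the weak limit of Gaussian probabilities $\mu_n$ with the following property:
\begin{equation}\label{bad}
\begin{gathered}
\text{for every Gaussian coupling $(X_n)_n$ of $(\mu_n)_n$ there is $\theta\in E'$}\\
\text{such that }\sup_n|\langle\theta,X_n\rangle|=\infty\text{ a.s.}
\end{gathered}
\end{equation}
\end{theorem}

When a) holds we say that $E$ has the {\it Gaussian Skorokhod property}.

\begin{cor}\label{cotype}
Separable spaces of cotype $2$ have the Gaussian Skorokhod property, and spaces with this property have weak cotype $2$. If $E_0\ne\{0\}$ is a separable Banach space and $1\le p<\infty$, then $L^p([0,1];E_0)$ has the property if and only if $p\le2$ and $E_0$ has cotype $2$. The spaces $c_0$ and $C([0,1])$ do not have it.
\end{cor}

Weak cotype 2 is not sufficient (Example \ref{tsirelson}). We do not know whether cotype 2 is necessary for a general $E$.

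There is also a criterion for a single probability, valid in every space. For centered Gaussian probabilities we say that $\nu$ is {\it dominated} by $\mu$, and write $\nu\preceq\mu$, if $\int\langle\theta,x\rangle^2d\nu\le\int\langle\theta,x\rangle^2d\mu$ for every $\theta\in E'$.

\begin{theorem}\label{measures}
For a centered Gaussian probability $\mu$ on a separable Banach space the following are equivalent.
\begin{itemize}
\item[a)] Every weakly convergent sequence of centered Gaussian probabilities dominated by $\mu$ has a Gaussian Skorokhod representation.
\item[b)] $\mu$ has a Ces\`aro expansion.
\item[c)] For some admissible $\cF$ the series $\sum_j2^{j/2}d(t,F_j)$ converges uniformly for $t\in T_\mu$.
\end{itemize}
Moreover, if $\lambda(\mu)=\infty$, there exist $\mu_n\preceq\mu$ converging weakly to $\mu$ and satisfying \eqref{bad}.
\end{theorem}

For fractional Brownian motion in $C([0,1])$ these conditions hold if and only if the Hurst index is larger than $\frac12$ (Example \ref{fbm}). Both theorems rest on the following estimate.

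\begin{theorem}\label{estimate}
There is a universal constant $K$ such that, for every centered Gaussian probability $\mu$ on a separable Banach space, the following hold.
\begin{itemize}
\item[a)] Every sequence $\nu_n\preceq\mu$ has a Gaussian coupling with $\E\sup_n\|X_n\|\le10\,\lambda(\mu)$.
\item[b)] If $0<c<\lambda(\mu)/K$, there exist finitely many $\nu_1,\dots,\nu_p\preceq\mu$ such that each of their Gaussian couplings satisfies $\E\max_i|\langle\theta,X_i\rangle|>c$ for some $\theta\in B'$.
\end{itemize}
\end{theorem}

The substance is in b). It comes from a fact about matrices (Theorem \ref{roots}): up to a universal constant, no rule for taking square roots of covariances does better than the Cholesky factorization in a suitable basis.

Refinements of Skorokhod's theorem, with no linear structure imposed on the coupling, are found in \cite{bd} and \cite{bk}. Weak convergence of Gaussian probabilities is studied in \cite{ck} and \cite{bog}, \S3.8. The closest result known to us is the description in \cite{hvn} of the relatively compact sets of $\gamma$-radonifying operators in terms of tightness, which concerns convergence in $L^2$. We know of no earlier treatment of a.s.\ convergence. The cotype 2 case uses the classical fact that in such spaces $\gamma$-radonifying operators are 2-summing (\cite{ct}; \cite{vn}, Theorem 12.4). The lower bound uses the majorizing measure theorem \cite{tal} and a count of Gram matrices, similar in spirit to those made for dimension reduction in \cite{ln} and \cite{ak}.

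In \S\ref{sec2} we collect the elementary properties of $\lambda$. Theorem \ref{estimate} is proved in \S\ref{sec3} and the other statements in \S\ref{sec4}. Examples are given in \S\ref{sec5}.

\section{Chaining with subspaces}\label{sec2}
Hilbert norms and scalar products are written $|\cdot|$ and $(\cdot,\cdot)$. For a centered Gaussian probability $\mu$ on $E$, let $J_\mu:E'\to L^2(\mu)$ be the natural map and $H_\mu$ the closure of its range, so that $T_\mu=J_\mu B'$. We use the following standard facts (\cite{bog}, Chapters 2 and 3).
\begin{itemize}
\item[(G1)] Let $(e_k)_k$ be an orthonormal basis of $H_\mu$ and $x_k=\int xe_k(x)\,d\mu(x)$ the corresponding barycenters. Then $\langle\theta,x_k\rangle=(J_\mu\theta,e_k)$, and $\sum_k\xi_kx_k$ converges a.s.\ and in $L^2$ to a r.v.\ with law $\mu$. (We set $x_k=0$ for $k>\dim H_\mu$.)
\item[(G2)] The relation $\int\langle\theta,x\rangle^2d\nu=(SJ_\mu\theta,J_\mu\theta)$ is a bijection between the $\nu\preceq\mu$ and the symmetric operators $0\le S\le I$ on $H_\mu$. The set $T_\nu$ is linearly isometric to $S^{1/2}T_\mu$, and $\ell(\nu)\le\ell(\mu)$.
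\item[(G3)] Along a weakly convergent sequence of Gaussian probabilities every moment of the norm is bounded (see also \cite{baldi}, Corollary 2.1). In particular the means converge.
\item[(G4)] If $(X_n)_n$ is jointly Gaussian, $\sup_n\|X_n\|$ is either a.s.\ infinite or integrable.
\end{itemize}
By (G3) it is enough to represent centered sequences.

Let $e=(e_k)_{k\ge1}$ be an orthonormal basis, possibly finite, of a Hilbert space $H$. We set
$$
H_j=\Span\{e_k:2^j\le k<2^{j+1}\},\qquad G_j=\Span\{e_k:k<2^j\},
$$
we denote by $P_j$ the orthogonal projection on $H_j$, and we let $\|h\|_e=\sum_j2^{j/2}|P_jh|$. The sequence $(G_j)_j$ is admissible and, as $d(h,G_j)\le\sum_{i\ge j}|P_ih|$,
\begin{equation}\label{basis-to-F}
\sum_{j\ge j_0}2^{j/2}d(h,G_j)\le4\sum_{j\ge j_0}2^{j/2}|P_jh| .
\end{equation}
Conversely let $\cF$ be admissible, and assume that $\dim H<\infty$ or that the $F_j$ span a dense subspace. Orthonormalizing bases of $F_1,F_2,\dots$ in this order, and completing if necessary, we get a basis $e$ with $F_{j-1}\subset G_j$. For this basis
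\begin{equation}\label{F-to-basis}
|P_jh|\le d(h,F_{j-1})\quad(j\ge1),\qquad\|h\|_e\le3\|h\|_\cF .
\end{equation}
The Cauchy--Schwarz inequality on each block gives
\begin{equation}\label{dual}
\sum_{k\ge2^{j_0}}|a_k|\,|(h,e_k)|\le\sqrt2\,|a|_*\sum_{j\ge j_0}2^{j/2}|P_jh| .
\end{equation}
Doob's inequality for the reversed martingale $\frac1m\sum_{k\le m}\xi_k^2$ gives $\E|\xi|_*^4\le12$, hence $\E|\xi|_*\le2$.

We shall also need a rounding remark. Let $0\le A\le I$ with $\tr A<2^j$, and let $F$ be spanned by the eigenvectors of $A$ with eigenvalue at least $\frac12$. Then
\begin{equation}\label{round}
\dim F<2^{j+1},\qquad d(h,F)\le2|(I-A)h| .
\end{equation}

\begin{lem}\label{basic}
Let $T,T'$ be bounded subsets of a separable Hilbert space.
\begin{itemize}
\item[a)] $\lambda(AT)\le\|A\|\lambda(T)$ for every bounded operator $A$ into a Hilbert space. In particular $\lambda(T)$ does not depend on the ambient space, and $\nu\preceq\mu$ implies $\lambda(\nu)\le\lambda(\mu)$.
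\item[b)] $\lambda(T+T')\le3(\lambda(T)+\lambda(T'))$, and $\lambda(T)<\infty$ if $T$ is finite dimensional.
\item[c)] If $\Pi_n$ are orthogonal projections increasing to $I$, then $\lambda(T)\le4\sup_n\lambda(\Pi_nT)$.
\end{itemize}
\end{lem}
\begin{proof}
For a) use the subspaces $AF_j$. For b) use $F_{j-1}+F'_{j-1}$, $j\ge1$; the finiteness is clear.

For c) let $c>\sup_n\lambda(\Pi_nT)$. There are orthogonal projections $Q_{n,j}$ of rank at most $2^j-1$ such that $\sum_j2^{j/2}|(I-Q_{n,j})\Pi_nt|\le c$ on $T$. Along a subsequence, $Q_{n,j}\to A_j$ in the weak operator topology for every $j$. By lower semicontinuity $0\le A_j\le I$, $\tr A_j\le2^j-1$ and $\sum_j2^{j/2}|(I-A_j)t|\le c$ on $T$. Let $F_{j+1}$ be associated to $A_j$ as in \eqref{round}. Then $\|t\|_\cF\le|t|+2\sqrt2\,c\le4c$.
\end{proof}

\begin{lem}\label{upper}
If $\lambda(\nu)<\infty$, there is a series $\sum_k\xi_kx_k$ with law $\nu$ such that $\|\sum_k\xi_kx_k\|\le5\lambda(\nu)|\xi|_*$ a.s.
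\end{lem}
\begin{proof}
We may assume $\nu\neq\delta_0$. Take $\cF$ in $H_\nu$ with $\|t\|_\cF\le1.1\,\lambda(\nu)$ on $T_\nu$. As $T_\nu$ is total, the $F_j$ span a dense subspace. Apply (G1) to the basis of \eqref{F-to-basis} and use \eqref{dual} with $h=J_\nu\theta$, $\theta\in B'$.
\end{proof}

\begin{lem}\label{cesaro}
Conditions b) and c) of Theorem \ref{measures} are equivalent.
\end{lem}
\begin{proof}
Assume c). Projecting the $F_j$, we may suppose that they lie in $H_\mu$. Take the basis of \eqref{F-to-basis} and its barycenters $x_k$. Then $\sum_j2^{j/2}|P_jt|$ converges uniformly on $T_\mu$, so by \eqref{dual} $\sum_ka_kx_k$ is a Cauchy series whenever $|a|_*<\infty$.

Conversely let $\sum_k\xi_kx_k$ be a Ces\`aro expansion. The map $J_\mu\theta\mapsto t_\theta=(\langle\theta,x_k\rangle)_k$ extends to an isometry $V:H_\mu\to\ell_2$. We claim that, for the canonical basis of $\ell_2$, $\sum_j2^{j/2}|P_jt_\theta|$ converges uniformly on $B'$. Otherwise there are $\varepsilon>0$, disjoint finite intervals of integers $I_l$ and $\theta_l\in B'$, $l\ge1$, with $\sum_{j\in I_l}2^{j/2}|P_jt_{\theta_l}|\ge\varepsilon$. Let the $j$-th block of the sequence $a$ be $2^{j/2}P_jt_{\theta_l}/|P_jt_{\theta_l}|$ if $j\in I_l$ and $P_jt_{\theta_l}\neq0$, and $0$ otherwise. Then $|a|_*\le\sqrt2$ but $\sum_ka_kx_k$ is not Cauchy, a contradiction. By \eqref{basis-to-F}, c) holds with $F_j=V^*G_j$.
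\end{proof}

\section{Square roots of covariances}\label{sec3}
In this section $H$ is a finite dimensional Hilbert space. A {\it system of square roots} is a compact set $\cR$ of linear maps $H\to\ell_2$ such that every symmetric operator $0\le S\le I$ on $H$ equals $R^*R$ for some $R\in\cR$. Its {\it width} at $h\in H$ is
$$
w(h)=\E\sup_{R\in\cR}|(Rh,\xi)| ,
$$
the supremum being taken over a countable dense subset of $\cR$. Taking $S=I$ we see that $w(h)\ge\frac12|h|$.

Consider for instance the set $\cR$ of the adjoints of the contractions $L$ that are lower triangular in a basis $e$. It is a system of square roots by the Cholesky factorization. The first $m$ coordinates of $La$ depend only on the first $m$ coordinates of $a$, so $|La|_*\le|a|_*$, and \eqref{dual} gives $w(h)\le3\|h\|_e$. In view of \eqref{F-to-basis}, the next theorem says that every system is at least as wide as one of these, up to a constant and for all $h$ simultaneously.

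\begin{theorem}\label{roots}
There is a universal constant $K_0$ such that, for every system of square roots with finite width, there exists an admissible sequence $\cF$ of subspaces of $H$ satisfying
$$
\|h\|_\cF\le K_0\,w(h)\qquad\text{for every }h\in H .
$$
\end{theorem}

The idea is that, if $w(h)$ is small, the vectors $Rh$ are well approximated by few points. If this happened for many independent vectors $h_1,\dots,h_m$, there would be few possible matrices $((Sh_i,h_l))_{i,l}$, which is false. We first make the last assertion precise. We write $\|\cdot\|_1$ for the trace norm.

\begin{lem}\label{smallball}
On a Euclidean space $V$ of dimension at most $n$ there is a random symmetric operator $0\le S\le I$ such that, for every isometry $Q:\R^q\to V$, every symmetric $q\times q$ matrix $M$ and every $\eta>0$,
$$
\P\bigl(\|Q^*SQ-M\|_1\le\eta q\bigr)\le4\bigl(176\,\eta\sqrt{n/q}\,\bigr)^{q(q+1)/2}.
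$$
\end{lem}
\begin{proof}
Let $\Gamma_q$ be the symmetric part of a $q\times q$ matrix with i.i.d.\ $N(0,1)$ entries. It is a standard Gaussian vector in the space of symmetric matrices with the Hilbert--Schmidt scalar product, whose dimension is $D=q(q+1)/2$. As $\E\|\Gamma_q\|\le2\sqrt q$, we have $\P(\|\Gamma_q\|\le4\sqrt q)\ge\frac12$. The unit ball $B_\infty$ of the operator norm therefore satisfies $(2\pi)^{-D/2}(4\sqrt q)^D\vol B_\infty\ge\frac12$. Its polar is the unit ball $B_1$ of the trace norm, and the Blaschke--Santal\'o inequality gives $\vol B_1\cdot\vol B_\infty\le(2\pi\mathrm{e}/D)^D$. Hence
$$
\P(\|\Gamma_q-M\|_1\le r)\le(2\pi)^{-D/2}r^D\vol B_1\le2\bigl(4\mathrm{e}\,r\sqrt q/D\bigr)^D\le2\bigl(22\,rq^{-3/2}\bigr)^D .
$$
Let $\Gamma$ be the analogous matrix on $V$, so that $Q^*\Gamma Q\sim\Gamma_q$. Take for $S$ the operator $\frac12I+\Gamma/(8\sqrt n)$, conditioned on the event $\{\|\Gamma\|\le4\sqrt n\}$, whose probability is at least $\frac12$. The claim follows with $r=8\eta q\sqrt n$.
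\end{proof}

Fix a system of square roots $\cR$ with finite width and an orthonormal basis $e$ of $H$. A continuous surjection between compact metric spaces has a Borel right inverse, so there is a Borel map $S\mapsto R(S)\in\cR$ with $R(S)^*R(S)=S$ for all $0\le S\le I$. Let $S_i$ be independent random operators on the blocks $H_i$, given by Lemma \ref{smallball} with $n=2^i$. We set
$$
S^{(j)}=\sum_{i\equiv j\ (\mathrm{mod}\ 16)}S_iP_i,\qquad
\rho_j(h)=\inf_{\cA}\,\E\,d\bigl(R(S^{(j)})h,\cA\bigr),
$$
where $\cA$ runs over the subsets of $\ell_2$ with at most $2^{2^j}$ points. Note that $\rho_j$ is positively homogeneous.

Talagrand's majorizing measure theorem (\cite{tal}; \cite{talbook}, Theorem 2.10.1) gives, for every compact $U\subset\ell_2$, sets $\cA_j$ with at most $2^{2^j}$ points such that
$$
\sup_{y\in U}\sum_j2^{j/2}d(y,\cA_j)\le L_0\,\E\sup_{y\in U}(y,\xi),
$$
with $L_0$ universal. We apply it to $U=\{Rh:R\in\cR\}$. As $S^{(j)}$ depends only on the class of $j$ modulo 16, taking expectations in each class gives
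\begin{equation}\label{mm}
\sum_j2^{j/2}\rho_j(h)\le16L_0\,w(h).
\end{equation}

\begin{lem}\label{onescale}
Let $\delta=2^{-12}$. There is a universal $\varepsilon>0$ such that, for every $j\ge16$, there exists a subspace $W_j\subset H_j$ with $\dim W_j<\delta2^j$ and
\begin{equation}\label{os}
d(P_jh,W_j)\le\delta|P_jh|+\sum_{l\ge1}|P_{j+16l}h|+\varepsilon^{-1}\rho_j(h)\qquad\text{for every }h\in H.
\end{equation}
\end{lem}
\begin{proof}
Let $n=2^j$, $m=\delta n$, $q=m/4$ and $S=S^{(j)}$; $m$ is a multiple of 16. Let $P_-$ and $P_+$ be the sums of the $P_i$ with $i\equiv j$ (mod 16) and, respectively, $i<j$ and $i>j$. The rank of $P_-$ is at most $2^{j-15}=m/8$. The value of $\varepsilon$ is fixed at the end.

Suppose that no subspace of $H_j$ of dimension less than $m$ satisfies \eqref{os}. We can then choose $h_1,\dots,h_m$ successively so that $h_i$ violates \eqref{os} for the span of $P_jh_1,\dots,P_jh_{i-1}$. In particular $P_jh_i\ne0$. Normalizing so that $|P_jh_i|=1$, we get
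\begin{equation}\label{greedy}
d\bigl(P_jh_i,\Span\{P_jh_l:l<i\}\bigr)>\delta,\qquad|P_+h_i|<1,\qquad\rho_j(h_i)<\varepsilon .
\end{equation}
Let $B:\R^m\to H$ be the operator with columns $h_1,\dots,h_m$.

{\it Step 1: a well conditioned restriction of $B$.} The singular values $s_1\ge\dots\ge s_m$ of $P_jB$ satisfy $\sum s_i^2=m$ and, by \eqref{greedy}, $\prod s_i\ge\delta^m$. By the arithmetic-geometric mean inequality $s_1\cdots s_{m/2}\le2^{m/4}$. Hence $s_{m/2}^{m/2}\ge\delta^m2^{-m/4}$, and $|P_jBv|\ge\frac12\delta^2|v|$ on a subspace of dimension $m/2$.

The squares of the singular values of $P_+B$ have sum at most $m$, so $|P_+Bv|\le3|v|$ on a subspace of codimension at most $m/8$. The kernel of $P_-B$ also has codimension at most $m/8$. The intersection of these three subspaces has dimension at least $q$. Therefore there exists $U:\R^q\to\R^m$ such that
$$
Q:=P_jBU\text{ is an isometry},\quad\|U\|\le2\delta^{-2},\quad P_-BU=0,\quad\|P_+BU\|\le6\delta^{-2}.
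$$
The random operator $Y=R(S)BU$ then satisfies
\begin{equation}\label{gram}
Y^*Y=Q^*S_jQ+(P_+BU)^*S(P_+BU),\qquad\|Y\|\le7\delta^{-2},
\end{equation}
and the second term of $Y^*Y$ is a function of $(S_i)_{i\ne j}$.

{\it Step 2: counting.} By \eqref{greedy} there are sets $\cA_1,\dots,\cA_m$, each with at most $2^n$ points, such that $\sum_id(R(S)h_i,\cA_i)\le2\varepsilon m$ with probability at least $\frac12$. Hence, for some $(z_1,\dots,z_m)\in\cA_1\times\dots\times\cA_m$, the event $\Omega_0=\{\sum_i|R(S)h_i-z_i|\le2\varepsilon m\}$ satisfies
\begin{equation}\label{pigeon}
\P(\Omega_0)\ge2^{-nm-1}.
\end{equation}
Let $Y_0$ be the value of $Y$ at a fixed point of $\Omega_0$. The trace norm of an operator on $\R^m$ is at most the sum of the norms of its columns. On $\Omega_0$ we thus have $\|Y-Y_0\|_1\le4\varepsilon m\|U\|\le8\varepsilon\delta^{-2}m$, and
$$
\|Y^*Y-Y_0^*Y_0\|_1\le(\|Y\|+\|Y_0\|)\,\|Y-Y_0\|_1\le\eta q,\qquad\eta:=448\,\varepsilon\delta^{-4}.
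$$
As $n/q=4/\delta$, we can fix a universal $\varepsilon$ such that $176\,\eta\sqrt{n/q}\le2^{-160/\delta}$. We now condition on $(S_i)_{i\ne j}$ and use \eqref{gram}, Lemma \ref{smallball} and $q(q+1)/2\ge m^2/32$. This gives
$$
\P(\Omega_0)\le4\cdot2^{-5m^2/\delta}=4\cdot2^{-5nm},
$$
which contradicts \eqref{pigeon}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{roots}]
We show that every admissible sequence can be improved unless it already satisfies the required bound. Let $\cF$ be admissible and let $e$ be a basis as in \eqref{F-to-basis}. Let $W_j$ be given by Lemma \ref{onescale} for $j\ge16$, and $W_j=\{0\}$ for $j<16$. We have
$$
\sum_{j<16}2^{j/2}|P_jh|\le2^8|h|\le2^9w(h),\qquad
\sum_j2^{j/2}\sum_{l\ge1}|P_{j+16l}h|\le2^{-7}\|h\|_e .
$$
Summing \eqref{os} and using \eqref{mm} we get, with $C_1$ universal,
\begin{equation}\label{sum}
\sum_j2^{j/2}d(P_jh,W_j)\le2^{-6}\|h\|_e+C_1w(h).
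\end{equation}
The spaces $W_i$ are small enough to be moved to a much lower level. Let $F'_0=\{0\}$ and
$$
F'_j=G_{j-1}+\sum_{i\le j+10}W_i\qquad(j\ge1).
$$
Then $\dim F'_j<2^{j-1}+\sum_{i\le j+10}2^{i-12}<2^j$, so $\cF'$ is admissible. Moreover
$$
d(h,F'_j)\le\sum_{i\ge j-1}d(P_ih,W_i)+\sum_{i\ge j+11}|P_ih| .
$$
Since $\sum_{j\le i+1}2^{j/2}\le5\cdot2^{i/2}$ for every integer $i$, \eqref{sum} and \eqref{F-to-basis} yield
\begin{align*}
\|h\|_{\cF'}&\le|h|+5\sum_i2^{i/2}d(P_ih,W_i)+5\cdot2^{-6}\|h\|_e\\
&\le\tfrac{10}{64}\|h\|_e+C_2w(h)\le\tfrac12\|h\|_\cF+C_2w(h),
\end{align*}
where $C_2=5C_1+2$. The number $\kappa=\inf_\cF\sup_{h\ne0}\|h\|_\cF/w(h)$ is finite, because $\dim H<\infty$ and $w(h)\ge\frac12|h|$. We have proved that $\kappa\le\frac12\kappa+C_2$. Thus $K_0=2C_2+1$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{estimate}]
For a) we may assume $\lambda(\mu)<\infty$. Apply Lemma \ref{upper} to every $\nu_n$ with the same sequence $\xi$, and recall that $\lambda(\nu_n)\le\lambda(\mu)$ and $\E|\xi|_*\le2$.

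For b), assume that every finite family dominated by $\mu$ has a Gaussian coupling with $\E\max_i|\langle\theta,X_i\rangle|\le c$ for all $\theta\in B'$. We prove that $\lambda(\mu)\le4K_0c$. The laws of the partial sums in (G1) are dominated by $\mu$ and inherit the assumption. By Lemma \ref{basic} c) it is therefore enough to prove that $\lambda(\mu)\le K_0c$ when $H=H_\mu$ is finite dimensional.

Let $(S_i)_i$ be a dense sequence in $\{0\le S\le I\}$ and let $\nu_i$ correspond to $S_i$ by (G2). For every $p$ take a coupling of $\nu_1,\dots,\nu_p$ as above. These r.v.'s take values in the finite dimensional support of $\mu$ and have bounded covariances. A diagonal extraction gives a Gaussian coupling $(X_i)_i$ of all the $\nu_i$ such that
$$
\E\sup_i|\langle\theta,X_i\rangle|\le c,\qquad\theta\in B' .
$$
Identify the Gaussian Hilbert space generated by the $X_i$ with a subspace of $\ell_2$, and define $R_i:H\to\ell_2$ by $R_iJ_\mu\theta=\langle\theta,X_i\rangle$. Then $R_i^*R_i=S_i$. By Sudakov's minoration $\{R_ih\}_i$ is relatively compact for every $h$. The closure of $\{R_i\}_i$ is therefore compact, and it is a system of square roots with $w\le c$ on $T_\mu$. Theorem \ref{roots} gives $\lambda(\mu)\le K_0c$.
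\end{proof}

\section{Gaussian Skorokhod representations}\label{sec4}
We first reduce the construction of a representation to the case of the limit $\delta_0$.

\begin{lem}\label{split}
Let $\mu_n\to\mu$ weakly be centered Gaussian probabilities on $E$. There exist centered jointly Gaussian r.v.'s $X\sim\mu$ and $Y_n$, and centered Gaussian probabilities $\nu_n$, such that $Y_n\to X$ a.s.\ and in $L^2$, $\ell(\nu_n)\to0$, and $\mu_n$ is the convolution of $\nu_n$ with the law of $Y_n$.
\end{lem}
\begin{proof}
Let $d=\dim H_\mu\le\infty$. Choose $\theta_i\in E'$ such that $(J_\mu\theta_i)_i$ is an orthonormal basis of $H_\mu$, with barycenters $x_i$, and let $X=\sum_i\xi_ix_i$. Let $Z_n\to Z$ be an ordinary Skorokhod representation. By (G3) the convergence holds in every $L^p$, $p<\infty$.

Fix a finite $k\le d$. For large $n$, the Gram--Schmidt procedure in $L^2(\mu_n)$ turns $\theta_1,\dots,\theta_k$ into orthonormal functionals $\theta_{n,1},\dots,\theta_{n,k}$, and $\theta_{n,i}\to\theta_i$ in $E'$. Hence $x_{n,i}:=\E[\langle\theta_{n,i},Z_n\rangle Z_n]\to x_i$ in $E$. The remainder $Z_n-\sum_{i\le k}\langle\theta_{n,i},Z_n\rangle x_{n,i}$ is Gaussian and independent of the $\langle\theta_{n,i},Z_n\rangle$, $i\le k$. Its law $\nu_{n,k}$ satisfies $\ell(\nu_{n,k})^2\to\E\|\sum_{i>k}\xi_ix_i\|^2$ as $n\to\infty$. If $k(n)\to d$ slowly enough, we therefore have
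$$
\ell(\nu_{n,k(n)})\to0,\qquad\sum_{i\le k(n)}\sqrt i\,\|x_{n,i}-x_i\|\to0 .
$$
Take $\nu_n=\nu_{n,k(n)}$ and $Y_n=\sum_{i\le k(n)}\xi_ix_{n,i}$. The convergence $Y_n\to X$ follows from (G1) and $|\xi_i|\le\sqrt i\,|\xi|_*$.
\end{proof}

Adding to the $Y_n$ independent r.v.'s with laws $\nu_n$, we obtain the following elementary fact, which is close to the compactness criterion of \cite{hvn}.

\begin{cor}\label{L2}
In every separable Banach space, Gaussian probabilities $\mu_n\to\mu$ have a Gaussian coupling with $\E\|X_n-X\|^2\to0$.
\end{cor}

A centered Gaussian r.v.\ $Z$ satisfies $\P(\|Z\|>t)\le4\exp(-t^2/(8\E\|Z\|^2))$ (\cite{lt}, \S3.1). For the coupling of Corollary \ref{L2} it follows that $g_n^{-1}\log\P(\|X_n-X\|>r\sqrt{g_n})\to-\infty$ for every $r>0$ and every $g_n\to\infty$. This is the exponential equivalence required in \cite{baldi}, \S4.

If instead we realize all the $\nu_n$ through Lemma \ref{upper}, with one and the same independent copy of $\xi$, we find that
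\begin{equation}\label{suff}
\text{if $\lambda(\nu_n)\to0$, then $\mu_n\to\mu$ has a Gaussian Skorokhod representation.}
\end{equation}
The next lemma provides the sequences with property \eqref{bad}.

\begin{lem}\label{badlemma}
Let $\mu,\nu$ be centered Gaussian probabilities on $E$ with $\lambda(\nu)=\infty$. There are centered Gaussian probabilities $\mu_n\to\mu$ satisfying \eqref{bad}. If $\nu=\mu$, they can be chosen dominated by $\mu$.
\end{lem}
\begin{proof}
Fix expansions (G1) of $\mu$ and $\nu$, the same one if $\mu=\nu$. Let $\mu^{(k)}$ be the law of the $k$-th partial sum of the first, and $\nu^{(k)}$ the law of the $k$-th remainder of the second. Let $\pi$ be a bounded projection of $E$ whose kernel is the finite dimensional support of $\mu^{(k)}$. If $\Pi_k$ is the projection on the first $k$ basis vectors of $H_\nu$, then
$$
T_\nu\subset\Pi_kT_\nu+(I-\Pi_k)J_\nu(I-\pi)^*B'+(I-\Pi_k)J_\nu\pi^*B' .
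$$
The first two sets are finite dimensional and the third is isometric to $T_{\pi\nu^{(k)}}$. By Lemma \ref{basic} b), $\lambda(\pi\nu^{(k)})=\infty$.

Apply Theorem \ref{estimate} b) to $\pi\nu^{(k)}$ with $c=k\|\pi\|$. The probabilities obtained have the form $\pi\sigma_1,\dots,\pi\sigma_p$ with $\sigma_i\preceq\nu^{(k)}$: indeed $H_{\pi\nu^{(k)}}$ is a subspace of $H_{\nu^{(k)}}$, and the operators of (G2) can be extended by $0$. If $(X_i)_i$ is a Gaussian coupling of the $\mu^{(k)}*\sigma_i$, then $(\pi X_i)_i$ is a Gaussian coupling of the $\pi\sigma_i$. Hence $\E\max_i|\langle\theta,X_i\rangle|>k$ for some $\theta\in B'$.

List the finite families $(\mu^{(k)}*\sigma_i)_i$, $k=1,2,\dots$, in a single sequence $(\mu_n)_n$. It converges to $\mu$ because $\ell(\nu^{(k)})\to0$, and it is dominated by $\mu$ if $\nu=\mu$. For each of its Gaussian couplings, the function $\theta\mapsto\E\sup_n|\langle\theta,X_n\rangle|$ is a supremum of continuous seminorms and is unbounded on $B'$. By the uniform boundedness principle it is infinite at some $\theta$, and (G4) gives \eqref{bad}.
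\end{proof}

\begin{proof}[Proof of Theorem \ref{measures}]
By Lemmas \ref{cesaro} and \ref{badlemma} only the equivalence of a) and c) remains.

Assume c), and apply Lemma \ref{split} to a convergent sequence $\mu_n\preceq\mu$. Then $\nu_n\preceq\mu$, so $T_{\nu_n}$ is isometric to $A_nT_\mu$ for a contraction $A_n$, and $|A_nt|\le\ell(\nu_n)$ on $T_\mu$. Using the subspaces $A_nF_j$ we get, for every $j_0$,
$$
\lambda(\nu_n)\le\ell(\nu_n)\sum_{j<j_0}2^{j/2}+\sup_{t\in T_\mu}\sum_{j\ge j_0}2^{j/2}d(t,F_j).
$$
Thus $\lambda(\nu_n)\to0$, and \eqref{suff} gives a).

Assume a). We may suppose that $\dim H_\mu=\infty$. Fix an expansion (G1), let $\Pi_k$ be the projection on the first $k$ basis vectors, and let $\mu_{k,k'}$ be the law of $\sum_{k<i\le k'}\xi_ix_i$. We claim that
\begin{equation}\label{cauchy}
\lim_{k\to\infty}\,\sup_{k'>k}\lambda(\mu_{k,k'})=0 .
\end{equation}
Otherwise Theorem \ref{estimate} b) gives $c>0$ and finite families, dominated by $\mu_{k,k'}$ with $k\to\infty$, such that $\E\max_i\|X_i\|>c$ for each of their Gaussian couplings. Listed in one sequence, these families converge to $\delta_0$. By a) this sequence has a Gaussian coupling with $X_n\to0$ a.s. By (G4) and dominated convergence $\E\sup_{n\ge N}\|X_n\|\to0$, a contradiction.

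By \eqref{cauchy} there are $0=k_0<k_1<\dots$ with $\lambda(\mu_{k_l,k_{l+1}})<2^{-l}$ for $l\ge1$. For $t\in T_\mu$ let $t_l=(\Pi_{k_{l+1}}-\Pi_{k_l})t$. There are a constant $C$ and admissible sequences $\cF^l$ such that $\|t_l\|_{\cF^l}\le C2^{-l}$ for all $l\ge0$ and $t\in T_\mu$. We may assume that $F^l_i$ is the whole range of $\Pi_{k_{l+1}}-\Pi_{k_l}$ for large $i$. Set $F_i^l=\{0\}$ for $i<0$ and
$$
F_j=\sum_{l\ge0}F^l_{j-l-1}.
$$
This sequence is admissible, and $d(t,F_j)\le\sum_ld(t_l,F^l_{j-l-1})$. For each $l$,
$$
\sum_{j\ge0}2^{j/2}d(t_l,F^l_{j-l-1})\le4\cdot2^{(l+1)/2}\|t_l\|_{\cF^l}\le6C\,2^{-l/2},
$$
and the terms of this series vanish beyond an index which does not depend on $t$. Condition c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spaces}]
Theorem \ref{measures} shows that a) implies b). Lemma \ref{split} and \eqref{suff} show that c) implies a).

If c) fails, by homogeneity there are centered Gaussian probabilities $\sigma_l$ with $\ell(\sigma_l)\le2^{-l}$ and $\lambda(\sigma_l)\ge l$. Their infinite convolution $\nu$ dominates each of them, so $\lambda(\nu)=\infty$. By Lemma \ref{cesaro}, $\nu$ has no Ces\`aro expansion, so b) fails. Lemma \ref{badlemma}, followed by a translation, gives the last assertion.
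\end{proof}

\begin{proof}[Proof of Corollary \ref{cotype}]
Let $E$ have cotype 2, that is, $\sum\|y_i\|^2\le C^2\,\E\|\sum\xi_iy_i\|^2$ for all finite families. Let $\mu$ be centered Gaussian and $u:H_\mu\to E$ the barycenter map, which is injective. If $\sum_i(h_i,h)^2\le|h|^2$ for all $h$, the law of $\sum\xi_iuh_i$ is dominated by $\mu$, hence $\sum\|uh_i\|^2\le C^2\ell(\mu)^2$. Thus $u$ is 2-summing, and Pietsch's theorem gives a positive trace class operator $D$ with $\|uh\|^2\le(Dh,h)$. As $D$ is injective, it has an orthonormal basis of eigenvectors $e_k$ with eigenvalues $d_1\ge d_2\ge\dots$. We have
$$
\Bigl\|\sum_{k=m}^na_k\,ue_k\Bigr\|^2\le\sum_{k=m}^nd_ka_k^2,\qquad\sum_kd_ka_k^2\le|a|_*^2\tr D,
$$
the second inequality by Abel summation. So $\sum\xi_k\,ue_k$ is a Ces\`aro expansion of $\mu$.

Now let $E$ satisfy c) of Theorem \ref{spaces}. Let $u:\R^n\to E$ be linear and $\mu$ the image of the standard Gaussian law, so that $T_\mu$ is isometric to $u^*B'$. If $2^j\le k<2^{j+1}$, the distance $a_k(u)$ from $u$ to the operators of rank less than $k$ is at most $\sup_{\theta\in B'}d(u^*\theta,F_j)$, for any admissible $\cF$. Hence $\sup_k\sqrt k\,a_k(u)\le\sqrt2\,C\ell(\mu)$, which is the inequality defining weak cotype 2 (\cite{mp}; \cite{pisier}, Chapter 10).

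Next let $m\ge2$, $y_1,\dots,y_m\in E$ and $\theta_1,\dots,\theta_m\in B'$ with $\langle\theta_i,y_k\rangle=\delta_{ik}$, and let $\mu$ be the law of $\sum\xi_iy_i$. The $J_\mu\theta_i$ are orthonormal. If $m/4<2^j\le m/2$, then $\sum_id(J_\mu\theta_i,F_j)^2\ge m/2$, so that $\lambda(\mu)^2\ge m/8$. Therefore c) implies
\begin{equation}\label{biorth}
m\le8C^2\,\E\Bigl\|\sum_{i\le m}\xi_iy_i\Bigr\|^2 .
\end{equation}
This fails for the canonical bases of $c_0$ and of $\ell_p$, $p>2$. The Gaussian Skorokhod property passes to closed subspaces, so $C([0,1])$ and $L^p([0,1];E_0)$, $p>2$, do not have it either.

Finally let $p\le2$. If $E_0$ has cotype 2, so does $L^p([0,1];E_0)$. Conversely, assume that $L^p([0,1];E_0)$ has the property. Let $z_i\in E_0$ be unit vectors with norming functionals $z_i'$, and let $r_i$ be the Rademacher functions. Applying \eqref{biorth} to $y_i=r_iz_i$ and $\theta_i=r_iz_i'$ we get $m\le8C^2\,\E\|\sum\xi_iz_i\|^2$. Repeating each $z_i$ exactly $n_i$ times gives $\sum n_i\le8C^2\,\E\|\sum\xi_i\sqrt{n_i}\,z_i\|^2$. By homogeneity and density $E_0$ has cotype 2.
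\end{proof}

\section{Examples and concluding remarks}\label{sec5}

\begin{example}\label{fourier}
Let $\mu$ be the law in $C([0,1])$ of a continuous stationary process
$$
X(t)=\sum_{k\ge1}c_k(\xi_k\cos2\pi kt+\xi'_k\sin2\pi kt),\qquad c_k\ge0,
$$
where $\xi'$ is an independent copy of $\xi$. {\it If $\sum c_k<\infty$, then $\mu$ has a Ces\`aro expansion. Otherwise $\lambda(\mu)=\infty$.}

In the first case, arrange the nonzero terms $x_k$ of the expansion by decreasing norm. Since $\sum_{k\le m}|a_k|\le m|a|_*$, Abel summation gives $\sum|a_k|\,\|x_k\|\le|a|_*\sum\|x_k\|<\infty$.

For the second case let $U_s$ rotate the plane spanned by $\xi_k,\xi_k'$ by the angle $2\pi ks$, for every $k$, so that $X(s)=U_sX(0)$. Given an admissible $\cF$, let $Q_j$ be the projection on $F_j$ and $A=\int_0^1U_s^*Q_jU_s\,ds$. This operator commutes with the $U_s$, so the space $F$ of \eqref{round} is invariant. The planes carry inequivalent irreducible representations, hence $F$ is the sum of fewer than $2^j$ of them. If $(c_k^*)_k$ is the decreasing rearrangement of $(c_k)_k$, we obtain
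$$
2^{j/2}c^*_{2^{j+1}}\le d(X(0),F)\le2|(I-A)X(0)|\le2\int_0^1d(X(s),F_j)\,ds .
$$
Therefore $\lambda(\mu)\ge\frac12\sum_j2^jc^*_{2^{j+1}}$, which is infinite if $\sum c_k=\infty$.
\end{example}

\begin{example}\label{fbm}
Let $\mu_\beta$ be the law in $C([0,1])$ of the fractional Brownian motion $X$ with Hurst index $\beta\in(0,1)$. {\it It has a Ces\`aro expansion if $\beta>\frac12$, whereas $\lambda(\mu_\beta)=\infty$ if $\beta\le\frac12$.}

With $F_j=\Span\{X(i2^{-j}):1\le i<2^j\}$ we have $d(X(t),F_j)\le2^{-j\beta}$. The same bound holds on $T_{\mu_\beta}$, by integration against signed measures of norm at most 1. This gives c) of Theorem \ref{measures} for $\beta>\frac12$.

Let $\beta=\frac12$ and $b(t)=X(t)-tX(1)$. The process $b(t)-\int_0^1b(s)\,ds$ is a continuous linear image of $X$, and it has the law of Example \ref{fourier} with $c_k=(\sqrt2\pi k)^{-1}$. Hence $\lambda(\mu_{1/2})=\infty$. For $\beta<\frac12$, the reproducing kernel Hilbert space of $\mu_\beta$ is the image of $L^2([0,1])$ under fractional integration of order $\beta+\frac12$ (\cite{du}), which contains that of $\mu_{1/2}$. A dilate of $\mu_\beta$ therefore dominates $\mu_{1/2}$, and $\lambda(\mu_\beta)=\infty$.

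In particular there are centered Gaussian processes $X_n$, satisfying
$$
\E[(X_n(t)-X_n(s))^2]\le|t-s|
$$
and converging in law in $C([0,1])$ to Brownian motion, such that $\sup_n\|X_n\|_\infty=\infty$ a.s.\ in every jointly Gaussian realization. Here each single term $2^{j/2}d(t,F_j)$ of \eqref{lambda} can be kept below 1, so the obstruction appears only when the scales are added up.
\end{example}

\begin{example}\label{tsirelson}
{\it There is a separable space of weak cotype $2$ without the Gaussian Skorokhod property.} By \cite{mp}, weak cotype 2 means that every finite dimensional subspace contains a subspace of proportional dimension which is Euclidean, with uniform constants.

Let $Z$ be the 2-convexified Tsirelson space (\cite{cs}; \cite{pisier}, Chapter 13). Its canonical basis $(z_i)_i$ is 1-unconditional. It has weak cotype 2, hence finite cotype, and contains no copy of $\ell_2$. Writing $|\cdot|_p$ for the norm of $\ell_p$, we have $\|x\|_Z\le|x|_2$ for all $x$, and $|x|_2\le\sqrt2\|x\|_Z$ if $x$ is supported in an interval $(n,2n]$.

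Choose successively exponents $p_j\in(2,3]$ and powers of two $n_j>2N_{j-1}$, where $N_j=n_1+\dots+n_j$ and $N_0=0$, so that
$$
(2N_{j-1})^{1/2-1/p_j}\le2,\qquad n_j^{1/p_j-1/2}\le2^{-j}.
$$
Let $I_j=(n_j,2n_j]$ and let $x_j$ denote the restriction of a sequence $x$ to $I_j$. Let $E$ be the space of the $x\in Z$ supported in $\bigcup_jI_j$ with
$$
\|x\|=\|x\|_Z+\Bigl(\sum_j|x_j|_{p_j}^2\Bigr)^{1/2}<\infty .
$$

Let $V\subset E$ have dimension $k$, and let $N_{j-1}\le k/2<N_j$. The subspace $V'$ of $V$ on which $x_1=\dots=x_{j-1}=0$ has dimension at least $k/2$. We have $|x_j|_{p_j}\le\sqrt2\|x\|_Z$. By Lewis' theorem \cite{lewis}, a $k$-dimensional subspace of $\ell_p$ is $k^{|1/2-1/p|}$-isomorphic to a Euclidean space. For $i>j$ the seminorm $|x_i|_{p_i}$ on $V$ is thus within a factor 2 of a Hilbertian seminorm. On $V'$ the norm of $E$ is therefore uniformly equivalent to the sum of $\|\cdot\|_Z$ and a Hilbertian seminorm. As $Z$ has weak cotype 2, so does $E$.

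Fix $\eta>0$ and $j_0$. Since $Z$ does not contain $\ell_2$, there is a finitely supported sequence $(\alpha_j)_{j\ge j_0}$ with $\sum\alpha_j^2=1$ and $\|\sum_j\alpha_jn_j^{-1/2}\sum_{i\in I_j}z_i\|_Z\le\eta$. Let $\mu$ be the law of
$$
X=\sum_j\alpha_jn_j^{-1/2}\sum_{i\in I_j}\xi_iz_i .
$$
Gaussian and Rademacher averages are equivalent in $Z$, by finite cotype. With the choice of $n_j$ this gives $\ell(\mu)\le C(\eta+2^{-j_0})$, where $C$ does not depend on $\eta$ or $j_0$.

On the other hand, take independent random signs $\epsilon_j$ and independent indices $i_j$ uniform in $I_j$. The functional $\theta(x)=\sum_j\epsilon_j\alpha_jx(i_j)$ belongs to $B'$, and $J_\mu\theta=\sum_j\epsilon_j\alpha_j^2n_j^{-1/2}\xi_{i_j}$. If $\dim F<n_j/2$, Jensen's inequality in the other signs gives
$$
\E\,d(J_\mu\theta,F)\ge\alpha_j^2n_j^{-1/2}\,\E\,d(\xi_{i_j},F)\ge\alpha_j^2n_j^{-1/2}\,\E\,d(\xi_{i_j},F)^2\ge\tfrac12\alpha_j^2n_j^{-1/2},
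$$
the expectations being over the signs and the indices. Using this at the levels $\log_2(n_j/2)$ of an admissible sequence, we get $\lambda(\mu)\ge8^{-1/2}$. Hence c) of Theorem \ref{spaces} fails.
\end{example}

One question is left open: is there a space with the Gaussian Skorokhod property which is not of cotype 2? By Corollary \ref{cotype}, such a space $E$ would have weak cotype 2 and could not contain a copy of $L^2([0,1];E)$. The space $Z$ of Example \ref{tsirelson} is a natural candidate.

\begin{thebibliography}{99}
\bibitem{ak} N.~Alon and B.~Klartag, {\it Optimal compression of approximate inner products and dimension reduction}, Proc. 58th IEEE FOCS (2017), 639--650.
\bibitem{baldi} P.~Baldi, {\it Tightness and exponential tightness of Gaussian probabilities}, ESAIM Probab. Stat. {\bf 24} (2020), 113--126. Our references are to arXiv:2001.02516.
\bibitem{bd} D.~Blackwell and L.~E.~Dubins, {\it An extension of Skorohod's almost sure representation theorem}, Proc. Amer. Math. Soc. {\bf 89} (1983), 691--692.
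\bibitem{bog} V.~I.~Bogachev, {\it Gaussian measures}, Amer. Math. Soc., 1998.
\bibitem{bk} V.~I.~Bogachev and A.~V.~Kolesnikov, {\it Open mappings of probability measures and the Skorokhod representation theorem}, Theory Probab. Appl. {\bf 46} (2002), 20--38.
\bibitem{ck} R.~Carmona and N.~K\^ono, {\it Convergence en loi et lois du logarithme it\'er\'e pour les vecteurs gaussiens}, Z. Wahrsch. Verw. Gebiete {\bf 36} (1976), 241--267.
\bibitem{cs} P.~G.~Casazza and T.~J.~Shura, {\it Tsirelson's space}, Lecture Notes in Math. 1363, Springer, 1989.
\bibitem{chevet} S.~Chevet, {\it Gaussian measures and large deviations}, Probability in Banach spaces IV, Lecture Notes in Math. 990, Springer, 1983, 30--46.
\bibitem{ct} S.~A.~Chobanjan and V.~I.~Tarieladze, {\it Gaussian characterizations of certain Banach spaces}, J. Multivariate Anal. {\bf 7} (1977), 183--203.
\bibitem{du} L.~Decreusefond and A.~S.~\"Ust\"unel, {\it Stochastic analysis of the fractional Brownian motion}, Potential Anal. {\bf 10} (1999), 177--214.
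\bibitem{hvn} B.~H.~Haak and J.~van Neerven, {\it Uniformly $\gamma$-radonifying families of operators and the stochastic Weiss conjecture}, arXiv:math/0611724.
\bibitem{ln} K.~G.~Larsen and J.~Nelson, {\it Optimality of the Johnson--Lindenstrauss lemma}, Proc. 58th IEEE FOCS (2017), 633--638.
\bibitem{lt} M.~Ledoux and M.~Talagrand, {\it Probability in Banach spaces}, Springer, 1991.
\bibitem{lewis} D.~R.~Lewis, {\it Finite dimensional subspaces of $L_p$}, Studia Math. {\bf 63} (1978), 207--212.
\bibitem{mp} V.~D.~Milman and G.~Pisier, {\it Banach spaces with a weak cotype 2 property}, Israel J. Math. {\bf 54} (1986), 139--158.
\bibitem{vn} J.~van Neerven, {\it $\gamma$-Radonifying operators: a survey}, arXiv:0911.3788.
\bibitem{pisier} G.~Pisier, {\it The volume of convex bodies and Banach space geometry}, Cambridge Univ. Press, 1989.
\bibitem{tal} M.~Talagrand, {\it Regularity of Gaussian processes}, Acta Math. {\bf 159} (1987), 99--149.
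\bibitem{talbook} M.~Talagrand, {\it Upper and lower bounds for stochastic processes}, 2nd ed., Springer, 2021.
\end{thebibliography}
\end{document}
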